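# Envy and Pareto optimality in a multi-agent Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Assignment Problem in which $k$ agents, with $n$ jobs each, share $kn$ machines and all costs lie in $[0,1]$. The envy of an agent is the cost it would save by using the machines of another agent. We show that some Pareto-optimal assignment always has envy at most 1 if there are two agents, which is best possible, and at most 9 if there are three. From four agents on, no constant bound exists: there are instances in which every Pareto-optimal assignment has envy $\Omega(\min\{k,n\}^{2/3}n^{1/3})$. Envy at most $\sqrt{6kn}$ is always attainable, so the worst case is $o(n)$ exactly when $k=o(n)$. It follows that, for four agents with assignment valuations, Pareto optimality is incompatible with envy-freeness up to any fixed number of items.

**Keywords:** competitive assignment; envy-freeness; Pareto optimality; assignment valuations.

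## 1 Introduction

In the classical *Assignment Problem*, one decision maker matches jobs with machines at least cost. In the *Competitive Assignment Problem* (CAP) of Felici et al. (2009), the jobs belong to different agents and each agent pays only for its own. The aim is then a *Pareto-optimal* (PO) assignment that is also fair. For two agents, Felici et al. choose one by a min-max rule related to the solution of Kalai and Smorodinsky (1975). They propose weighted versions of this rule for further study.

Such a rule selects a best compromise, but does not tell how fair that compromise is. In this paper we ask how much fairness a PO assignment can guarantee, for any number of agents. We measure unfairness by *envy*, the amount by which an agent prefers the machines of another agent to its own.

If lotteries are allowed, envy can be eliminated with no loss of efficiency (Hylland and Zeckhauser, 1979; Cole and Tao, 2021). Without lotteries, and without regard to efficiency, envy can be kept within the value of a single item (Lipton et al., 2004). A related requirement is *envy-freeness up to $\ell$ items* (EF$\ell$): any envy must vanish when at most $\ell$ suitable items are removed from the envied bundle (see Budish, 2011). For additive valuations, an allocation that is both EF1 and PO always exists (Caragiannis et al., 2019).

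The valuations of CAP are not additive, since an agent evaluates a set of machines by solving a matching problem. They are known as *assignment*, or OXS, valuations (Shapley, 1962). Benabbou et al. (2019) studied their fair division. Benabbou et al. (2021) proved that EF1 and PO are compatible when all weights are 0 or 1, and these works left general weights open. Recently, Mackenzie and Suzuki (2026) and Chandramouleeswaran and Nimbhorkar (2026) showed that EF1 and PO are incompatible in the much wider class of submodular valuations.

We show that, for assignment valuations, the picture changes between three and four agents. With $n$ jobs per agent and costs in $[0,1]$, we prove that

- for two or three agents, some PO assignment has envy bounded by a constant
- for four agents, all PO assignments may have envy $\Omega(n^{1/3})$, which answers the question of Benabbou et al. in the negative, even with EF$\ell$ in place of EF1
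- for $k$ agents, some PO assignment has envy at most $\sqrt{6kn}$, while envy of order $n$ may be unavoidable when $k$ is of order $n$.

Section 2 gives the notation and the main theorem. Section 3 derives the consequences of assuming that all PO solutions have large envy. Section 4 combines them with rounding procedures to prove the upper bounds. Section 5 constructs the instances for the lower bound, and Section 6 lists open questions.

## 2 Problem statement

There are $k\ge2$ agents, with $n$ jobs each, and $kn$ machines. Running job $i$ on machine $j$ costs $c_{ij}\in[0,1]$. It is convenient to use the *weights* $w_{ij}=1-c_{ij}$.

For a set $S$ of machines, let $v_a(S)$ be the maximum weight of a matching between the jobs of Agent $a$ and $S$. If $|S|=n$, then $n-v_a(S)$ is the least cost of running these jobs on $S$. The function $v_a$ is monotone and submodular (Shapley, 1962). It takes values in $[0,n]$ and drops by at most 1 when a machine is removed.

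An *allocation* $X=(X_1,\dots,X_k)$ is a list of disjoint sets of machines, called *bundles*, which need not cover all machines. It is an *assignment* if every bundle has size $n$. The *utility* of Agent $a$ is $v_a(X_a)$. An allocation is PO if no allocation raises one utility without lowering another. Every matching extends to a perfect one, so allocations and assignments have the same PO utility vectors.

The *envy* of $X$ is
$$\max_{a,b}\ \big(v_a(X_b)-v_a(X_a)\big).$$
Let $e(k,n)$ be the supremum, over all instances, of the least envy of a PO assignment. Clearly $e(k,n)\ge1$: let one machine have weight 1 for every job, and let all other weights be zero.

Maximising a weighted sum of utilities does not keep envy small.

**Example 1:** Place $2n$ machines on a circle, with one job between each two consecutive machines. The jobs belong alternately to two agents. The machines have, alternately, weight 1 and $1/2$ for their adjacent jobs, and weight zero for the others. Only the two rotations reach total weight $3n/2$. They give utilities $(n,n/2)$ and $(n/2,n)$, so no other allocation maximises a positive combination of the utilities. Both have envy $n/2$.

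Our main result is the following.

**Theorem 2:** *There is an absolute constant $\gamma>0$ such that, for all $n\ge1$,*

i $\ e(2,n)=1$

ii $\ 1\le e(3,n)\le9$

iii $\ \gamma\min\{k,n\}^{2/3}n^{1/3}\le e(k,n)\le\sqrt{6kn}$ *for all $k\ge4$.*

*Moreover, every instance has a PO utility vector such that all allocations attaining it satisfy the upper bound. In the instances giving the lower bounds, these bounds hold for all PO allocations, whatever the sizes of the bundles.*

**Corollary 3:** *For every $\ell$, there are four agents with assignment valuations for which no PO allocation is EF$\ell$. Furthermore, as $n\to\infty$, $e(k,n)=o(n)$ if and only if $k=o(n)$.*

**Proof:** An EF$\ell$ allocation has envy at most $\ell$. Both claims now follow from Theorem 2. □

A *fractional matching* is a nonnegative matrix $x$ with row and column sums at most 1. We write $u_a(x)=\sum w_{ij}x_{ij}$, where $i$ ranges over the jobs of Agent $a$ and $j$ over the machines.

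## 3 Pareto optimality

Throughout this section we fix $E>0$ and make the following assumption, which Section 4 refutes for suitable $E$.

> (H) Every PO utility vector is attained by an allocation with envy greater than $E$.

Combining a fixed point with a transfer of envied bundles is an idea from the divisible case (Varian, 1974; Cole and Tao, 2021). Because of Example 1, we apply it to a weighted form of the min-max rule of Felici et al. (2009).

### 3.1 Weighted equilibria

**Proposition 4:** *Under (H) there is a nonempty set $T$ of agents and, for each $a\in T$, a number $t_a\in[0,n]$, an allocation $Y^a$ and an agent $\rho(a)\ne a$, such that*

a *$\ v_b(Y^a_b)\ge t_b$ for all $a,b\in T$*

b *$\ v_a(Y^a_{\rho(a)})>t_a+E$ for all $a\in T$*

c *no allocation gives every $a\in T$ a utility greater than $t_a$.*

**Proof:** For $\theta$ in the unit simplex of $\mathbb R^k$, consider
$$\mu(\theta)=\min_X\max_a\frac{\theta_a}{1+v_a(X_a)}>0. \tag{1}$$
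Let $\Theta_a$ be the set of $\theta$ for which, in some minimiser of (1), Agent $a$ envies another agent by more than $E$. These sets are closed, since there are finitely many allocations. Some minimiser is PO, so by (H) they cover the simplex.

Map $\theta$ to the convex hull of the unit vectors of those agents $a$ with $\theta\in\Theta_a$. This correspondence has a closed graph and nonempty convex values. Hence it has a fixed point $\theta$ (Kakutani, 1941). Let $T$ be the support of $\theta$. For each $a\in T$ we have $\theta\in\Theta_a$, which provides a minimiser $Y^a$ and an envied agent $\rho(a)$.

Put $t_a=\max\{0,\theta_a/\mu(\theta)-1\}$. Every minimiser gives Agent $a$ at least $t_a$. This proves (a), (b) and $t_a\le n$. An allocation violating (c) would have value less than $\mu(\theta)$ in (1). □

### 3.2 Redistributing the envied bundles

**Proposition 5:** *Let $f_a\ge0$, $a\in T$, have sum at most 1, and put $g_a=\sum_{b\in T:\rho(b)=a}f_b$. There is a fractional matching $x$ such that*
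$$u_a(x)\ge t_a+Ef_a-n\max\{0,g_a-f_a\}\qquad(a\in T), \tag{2}$$
*with strict inequality when $f_a>0$. If all $f_a$ are multiples of $1/2$, then $x$ can be taken half-integral.*

**Proof:** Take a copy of each $Y^a$ with coefficient $f_a$. Add one more copy of any of them, so that the coefficients sum to 1. In the copy taken for Agent $a$, hand the bundle $Y^a_{\rho(a)}$ over to $a$. Discard the bundles still held by agents outside $T$.

Agent $a\in T$ now holds bundles of total coefficient $1-g_a$, each worth at least $t_a$ to it. It also holds one bundle of coefficient $f_a$ worth more than $t_a+E$. If $f_a>g_a$, reduce the total coefficient of the former bundles to $1-f_a$.

Match each bundle optimally to the jobs of its holder, and add up these matchings with their coefficients. Every job and machine has load at most 1, and (2) follows from $t_a\le n$. If the $f_a$ are multiples of $1/2$, all coefficients can be kept so. □

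## 4 Bounds on the envy between agents

### 4.1 Rounding procedures

We need to round a fractional matching with a small loss for each agent. The methods come from earlier work. Berger et al. (2011) and Grandoni et al. (2014) cut alternating cycles to meet budgets, and Lovász et al. (1986) round one binary digit at a time.

We also use the theorem of Hobby and Rice (1965), which is the continuous form of necklace splitting (Alon and West, 1986): *given $p$ integrable functions on an interval, there is a function $\sigma$ with values $\pm1$ and at most $p$ sign changes that is orthogonal to all of them.*

**Proposition 6:** *For every fractional matching $x$ there is a matching $x'$ with $u_a(x')\ge u_a(x)-3$ for all agents $a$.*

**Proof:** There are finitely many matchings, so by a limiting argument we may assume that no nonempty signed sum of distinct entries of $w$ is zero.

*Reduction to a forest.* Among the fractional matchings with the same row sums, column sums and utilities as $x$, take one with minimal support. Let $Z$ be the space of real matrices on this support with zero row and column sums. By minimality, no nonzero element of $Z$ is annihilated by all the $u_a$. Hence some of the $u_a$ form a basis of the dual of $Z$.

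Each $u_a$ is a combination of the coordinates of arcs of Agent $a$. By multilinearity of the determinant, each member of the basis can be replaced by one such coordinate so that the result is again a basis. Every cycle of the support carries a nonzero element of $Z$, and thus contains a selected arc. Deleting the selected arcs leaves a forest and costs each agent at most 1.

*Rounding on the forest.* By rounding down and another limiting argument, we may assume that all entries are multiples of $\delta=2^{-j}$ for some $j\ge1$. We show how to make them multiples of $2\delta$, without enlarging the support, at a loss of at most $2\delta$ per agent. Repeating this up to $\delta=1/2$ costs each agent at most 2 in total.

Consider the arcs whose entries are odd multiples of $\delta$. Split them into paths, so that each node of odd degree ends exactly one path and no other node ends any. An end node has load at most $1-\delta$. Give the arcs of each path alternating signs $\epsilon_e=\pm1$.

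Call *bead* the one or two arcs of a path at a job, and let its value be $\sum\epsilon_ew_e$. Lay out the beads as consecutive unit intervals, path after path. Suppose that $p$ agents own beads. For each of them, take the function equal to the bead's value on its own beads and to zero elsewhere. Let $\sigma$ be given by the Hobby–Rice theorem.

By our assumption on $w$, each of these agents has a sign change of $\sigma$ in the interior of one of its beads. So each has exactly one such *cut* bead, and there are no other sign changes.

Add $\delta\sigma\epsilon_e$ to the entry of each arc in an uncut bead. Subtract $\delta$ from the entry of each arc in a cut bead. A path adds no load at its interior nodes and at most $\delta$ at its ends. We therefore obtain a fractional matching whose entries are multiples of $2\delta$.

Let the cut bead of an agent have weights $\omega,\omega'$, with $\omega'=0$ if it has one arc. By orthogonality, the agent loses at most $\delta(|\omega-\omega'|+\omega+\omega')\le2\delta$. □

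With three agents, we need to protect one of them from any loss.

**Proposition 7:** *Let $k=3$, let $x$ be a half-integral fractional matching, and let $P$ be an agent. There is a matching in which $P$ gets at least $u_P(x)$ and each other agent $a$ gets at least $u_a(x)-3$.*

**Proof:** Keep the arcs with entry 1. Those with entry $1/2$ form disjoint paths and even cycles. Define signs and beads as above, but merge each maximal run of consecutive jobs of $P$ into one bead. Open each cycle at the end of a bead, and apply the Hobby–Rice theorem.

On each bead where $\sigma$ is not constant, replace it by the sign that is better for the owner. This does not increase the number of sign changes. Select the arcs with $\sigma\epsilon_e=1$. Each job gets at most one arc, and each agent $a$ gets weight at least $u_a(x)$.

A machine is used twice only if it lies between two beads of opposite signs. Around a cycle, such machines are alternately used twice and unused. Hence a path or opened cycle containing $c$ sign changes has at most $c$ machines used twice, and there are at most three overall. At each of them, one of the two jobs does not belong to $P$. Delete the arc of that job. □

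With two agents, the loss can be reduced to $1/2$.

**Proposition 8:** *Let there be two agents $A,B$, and let $x$ be a fractional matching with $u_A(x)>\alpha+\frac12$ and $u_B(x)>\beta+\frac12$. Then some matching has $u_A>\alpha$ and $u_B>\beta$.*

**Proof:** Suppose not. Maximise $u_B$ over the assignment polytope subject to $u_A\ge u_A(x)$. As in Felici et al. (2009, Propositions 11, 12 and 14), some optimum lies between two perfect matchings $x^0,x^1$ that differ on a single cycle.

Both matchings fail the conclusion, and they cannot fail for the same agent. So we may assume $u_A(x^0)\le\alpha<u_A(x^1)$ and $u_B(x^1)\le\beta<u_B(x^0)$. Put
$$U_A=\lambda_A(u_A-\alpha),\qquad U_B=\lambda_B(u_B-\beta),$$
with $\lambda_A,\lambda_B>0$ chosen so that $U_A+U_B$ has the same value $W$ at $x^0$ and $x^1$. Evaluating at the optimum gives
$$W>(\lambda_A+\lambda_B)/2. \tag{3}$$

Scale the weights of each agent by its $\lambda$. The scaled weights have alternating sum zero on the cycle, so there they can be written as $\pi_i+p_j$. Normalise so that $\min_i\pi_i=\pi_{i_0}=0$. Then $p_j\le\lambda_a$ whenever machine $j$ is adjacent on the cycle to a job of Agent $a$.

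Pass from $x^0$ to $x^1$ as follows. First make job $i_0$ idle. Then repeatedly move the job whose machine in $x^1$ has just been vacated, ending with $i_0$. Each step affects one agent. Each intermediate matching has one vacant machine $j$ and satisfies $U_A+U_B=W-p_j$.

Consider the first matching with $U_B\le0$. Its predecessor has $U_B>0$, hence $U_A\le0$, and the step between them is made by a job of $B$. Thus $U_A+U_B\le0$ after this step. The matching is therefore intermediate, and $W\le p_j\le\lambda_B$. In the same way, the last matching with $U_A\le0$ gives $W\le\lambda_A$. These two inequalities contradict (3). □

### 4.2 Upper bounds

**Proposition 9:** *Assumption (H) is false for $k=2$ and $E=1$, for $k=3$ and $E=9$, and for every $k$ and $E=\sqrt{6kn}$.*

**Proof:** Assume (H). In each case we contradict Proposition 4(c).

*Two agents.* Take $f_a=1/|T|$. Then $g_a\le f_a$, so Proposition 5 gives $u_a(x)>t_a+1/2$ on $T$. Apply Proposition 8, with threshold $-1$ for an agent outside $T$.

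*Three agents.* Suppose first that no member of $T$ is the image under $\rho$ of two members. Taking $f_a=1/|T|$ gives $u_a(x)>t_a+3$ on $T$, and Proposition 6 applies.

Otherwise $T=\{A,B,P\}$, with $\rho(A)=B$ and $\rho(B)=\rho(P)=A$. Take $f_A=f_B=1/2$ and $f_P=0$. Propositions 5 and 7 give an allocation in which $A$ and $B$ exceed their thresholds by more than $9/2-3>1$, while $P$ has at least $t_P$.

If $P$ has exactly $t_P$, then by Proposition 4(b) and submodularity, some single machine raises its utility. Transfer that machine to $P$. Its holder loses at most 1, so all three agents now exceed their thresholds.

*Any number of agents.* Envy never exceeds $n$, so we may assume $E<n$. Put $\xi=n/(n+E)$. The system
$$f_a=\frac3E+\xi g_a\qquad(a\in T)$$
has a positive solution, because its right-hand side is an $\ell_1$-contraction of the nonnegative orthant. Summing the equations gives
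$$\sum_{a\in T}f_a\le\frac{3k}{E(1-\xi)}=\frac{3k(n+E)}{E^2}\le1.$$
Moreover,
$$n\max\{0,g_a-f_a\}\le n(1-\xi)g_a=E\xi g_a=Ef_a-3.$$
By Proposition 5, $u_a(x)>t_a+3$ on $T$, and Proposition 6 applies. □

This proves all the upper bounds of Theorem 2, in their stronger form.

## 5 Instances with large envy

The proof for three agents uses the fact that one agent can be protected in rounding. Two agents whose jobs alternate along a long path cannot both be protected. We use such pairs to build a switch with two positions. In any other position, either there is large envy or there is enough waste to allow a Pareto improvement.

The switch decides which machines are available to two further agents, $C$ and $D$. In either position, every allocation with little envy between them is dominated by an allocation in the other position.

### 5.1 Construction

We postpone the scaling of weights to $[0,1]$. All weights not mentioned are zero.

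There is a constant $\eta\in(0,1]$ such that, for every sufficiently large even $q$, some cubic graph on $q$ vertices has at least $\eta|U|$ edges leaving each vertex set $U$ with $|U|\le q/2$ (Bollobás, 1988). Let $\Gamma$ be such a graph, or let $\Gamma$ be a single vertex, with $q=1$. The second choice gives the instance with four agents.

Let $s\ge4$ be even, and put
$$m=\frac{qs}2,\quad K=100qs,\quad r=\Big\lceil\frac{600s}\eta\Big\rceil,\quad L=sr(5K-1),\quad Q=K^2r.$$
Note that $18L\le Q$. The agents are $C$, $D$, and one *pair* of agents for each vertex and each edge of $\Gamma$. Their number $k'$ is at most $5q+2$, and equals 4 if $q=1$.

*Tracks.* A track has machines $z_0,\dots,z_{2K}$ and jobs $1,\dots,2K$. Job $i$ can use $z_{i-1}$ and $z_i$. The weight depends only on the machine: it is $r$ at the two ends, $3r$ at odd indices, and $2r$ at the remaining indices.

The track is *forward* if each job $i$ uses $z_i$, and *backward* if each job $i$ uses $z_{i-1}$. In the forward state the odd jobs get $3rK$ in total and the even jobs get $r(2K-1)$. In the backward state these amounts are exchanged. Both states have weight $r(5K-1)$. Every other matching of the track falls short of this by at least $r$, and by at least $r$ times its number of idle jobs.

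Each pair $(A,B)$ owns $s$ *positive* tracks, whose odd jobs belong to $A$ and even jobs to $B$. It also owns $s$ *negative* tracks, with the roles reversed.

*Rings.* There is a ring for each vertex of $\Gamma$. The pair of an edge puts its positive tracks in the ring of one endpoint and its negative tracks in the ring of the other. The pair of a vertex puts its negative tracks in the ring of that vertex. Its positive tracks belong to no ring and are called *open*.

The tracks of a ring are ordered cyclically, and the last machine of each is identified with the first machine of the next. It is feasible to set all tracks forward, or all backward. Either choice gives exactly $L$ to every member of every pair.

*End machines.* Let $o_1,\dots,o_{2m}$ be the first machines of the open tracks, and $o'_1,\dots,o'_{2m}$ their last machines. For each $i\le m$ there are four jobs, with the following weights.

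| Owner | $o_{2i-1}$ | $o_{2i}$ | $o'_{2i-1}$ | $o'_{2i}$ |
|---|---|---|---|---|
| $C$ | 7 | 9 | 0 | 0 |
| $D$ | 0 | 8 | 0 | 0 |
| $D$ | 0 | 0 | 7 | 9 |
| $C$ | 0 | 0 | 0 | 8 |

*Coins.* There are $4Lk'$ identical machines, called coins. Let $F$ be the inverse of $G(x)=x+x^2/(2Q)$, $x\ge0$. On $[0,Q]$,
$$\tfrac12\le F'\le1,\qquad F''\le-\frac1{8Q}. \tag{4}$$
Every agent has $16L$ coin jobs, the $j$th of which has weight $F(j)-F(j-1)$ on each coin. Thus $y\le16L$ coins are worth $F(y)$ to every agent.

*Change.* Let $d$ be the least integer with $2^d>8Q$. There are $d+1$ further machines, of values $2^{-1},2^{-2},\dots,2^{-d},2^{-d}$. For each of them, $C$ and $D$ have one job each with that weight. They can therefore split one unit of utility in any multiples of $2^{-d}$.

To obtain weights in $[0,1]$, divide those of $C$ and $D$ by 9 and all others by $3r$. This does not affect Pareto optimality.

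### 5.2 Envy of the PO solutions

**Proposition 10:** *In the scaled instance, every PO allocation has envy greater than $(m-1)/9$.*

**Proof:** Suppose that $X$ is PO and has envy at most $(m-1)/9$. We use the unscaled weights. Then $C$ and $D$ have envy at most $m-1$, and all agents have envy at most $mr\le L$.

Fix an optimal matching for each bundle, using arcs of positive weight only. Unmatched machines can be reallocated at no loss. Let $y_a$ be the number of coins matched by Agent $a$.

*Step 1: coins.* Some agent has an idle coin job, so Pareto optimality implies that all coins are matched. Hence some agent has at least $4L$ coins, which are worth at least $2L$. It follows that every utility is at least $L$. Agents $C$ and $D$ each get at most $17m+1$ from other machines, so each has at least four coins.

Some agent has at most $4L$ coins, and thus utility at most $6L$. The bound on its envy gives
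$$F(y_a)\le7L,\qquad y_a\le14L\qquad\text{for all }a. \tag{5}$$

*Step 2: a single pair.* For a pair $(A,B)$, let $h_A,h_B$ be the weights obtained on its tracks. The utilities are $u_A=F(y_A)+h_A$ and $u_B=F(y_B)+h_B$. Call the pair *sound* if $h_A=h_B=L$.

We claim that, if both members of an unsound pair were given $L$ from the tracks, they could release at least $r/4$ coins without either being worse off. Put
$$\Delta=2L-h_A-h_B,\qquad H=h_A-h_B,\qquad \zeta=u_A-u_B.$$
Here $\Delta$ is a multiple of $r$ in $[0,2L]$, and the pair has at most $\Delta/r$ idle track jobs.

We first estimate $v_B(X_A)$. Offer each interior track machine matched by $A$ to the adjacent job of $B$. A job receives two offers only if it is idle in $X$, and dropping one offer loses at most $3r$. The end machines matched by $A$ have total weight at most $2sr$. Therefore $v_B(X_A)\ge u_A-3\Delta-2sr$. The same holds with $A$ and $B$ exchanged, so
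$$|\zeta|\le mr+2sr+3\Delta\le Kr/2+3\Delta. \tag{6}$$

With $L$ from the tracks, Agent $A$ needs $\lceil G(u_A-L)\rceil$ coins to keep its utility, and likewise for $B$. By Step 1, $0\le u_A-L\le8L$, so there are enough coin jobs. We use the identity
$$G(x)+G(x')=x+x'+\frac{(x+x')^2+(x-x')^2}{4Q}.$$
On passing from $(F(y_A),F(y_B))$ to $(u_A-L,u_B-L)$, the sum drops by $\Delta$ and remains nonnegative. The difference changes from $\zeta-H$ to $\zeta$. Before rounding, the number of coins saved is thus at least
$$\Delta+\frac{(\zeta-H)^2-\zeta^2}{4Q}. \tag{7}$$

If $\Delta\ge r$, then (6) and $\Delta\le2L\le Q/9$ give
$$\zeta^2\le K^2r^2/2+18\Delta^2\le Qr/2+2Q\Delta.$$
So (7) is at least $\Delta/2-r/8\ge3r/8$.

If $\Delta=0$, every track of the pair is forward or backward. Let $N^+$ and $N^-$ count its forward positive and forward negative tracks. Then
$$H=2r(K+1)(N^+-N^-). \tag{8}$$
The pair is unsound, so $|H|\ge2Kr$. By (6), the quantity (7) is at least $|H|(|H|-Kr)/(4Q)\ge r/2$.

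Rounding costs at most two coins and $r\ge16$, which proves the claim.

*Step 3: all tracks have the same state.* Let $\nu$ be the number of unsound pairs. Call a vertex *clean* if all pairs with tracks in its ring are sound. At most $2\nu$ vertices are not clean.

In the ring of a clean vertex, every track is forward or backward. A forward track cannot be followed by a backward one, since both would use their common machine. So the whole ring has one state. By (8), a sound pair has $N^+=N^-$. Hence the open tracks of a clean vertex have the state of its ring, and adjacent clean vertices have the same state.

Choose a state shared by at least half of the clean vertices, and let $U$ be the set of clean vertices in the other state. Then $|U|\le q/2$. Every edge leaving $U$ ends at a vertex that is not clean, so $\eta|U|\le6\nu$. Consequently, at most $8s\nu/\eta$ open tracks are not in the chosen state.

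Suppose that $\nu>0$, and put all tracks in the chosen state. Sound pairs keep their utilities. By Step 2, the unsound pairs keep theirs while releasing at least $\nu r/4\ge150s\nu/\eta$ coins.

Agents $C$ and $D$ together lose at most one machine for each open track whose matching changes. By (4), 18 coins compensate for one such machine. This takes at most $144s\nu/\eta$ coins, and there are enough coin jobs by (5), since $18qs\le2L$. Nobody is worse off, and a spare coin can be given to an agent with an idle coin job. This contradicts Pareto optimality.

Thus $\nu=0$, $U$ is empty, and all tracks have the same state. We treat the forward state. The backward state is the same, with $C,D$ and $o,o'$ exchanged.

*Step 4: the end machines.* The tracks use all the $o'_i$ and none of the $o_i$. We claim that, for each $i$, Agent $C$ uses $o_{2i-1}$ and Agent $D$ uses $o_{2i}$.

Otherwise, reallocate these two machines in this way. If $D$ already used $o_{2i}$, then $C$ gains 7. If not, $D$ gains 8 and $C$ loses at most 2, and we also pass four coins from $D$ to $C$. By (4), both cases give a Pareto improvement, which proves the claim.

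Let $\varphi_C,\varphi_D$ be the amounts of change held, so that $\varphi_C+\varphi_D\le1$. The two utilities are
$$u_C=F(y_C)+7m+\varphi_C,\qquad u_D=F(y_D)+8m+\varphi_D.$$
Since $v_C(X_D)\ge F(y_D)+9m$, the bound on the envy of $C$ gives
$$F(y_C)+\varphi_C-F(y_D)\ge m+1. \tag{9}$$
In particular, $y_C>y_D$.

*Step 5: reversing the switch.* For an integer $t\ge0$, put
$$\psi(t)=\varphi_C+F(y_C)-F(y_C-t)-m.$$
We have $\psi(0)<0$ because $m\ge2$. By (4) and (9), $\psi(y_C-y_D-1)\ge0$. The increments of $\psi$ are at most 1, so some $t$ with $1\le t<y_C-y_D$ satisfies $0\le\psi(t)<1$.

Set all tracks backward, which leaves the utilities of the pairs unchanged. Give each $o'_{2i}$ to $C$ and each $o'_{2i-1}$ to $D$, and pass $t$ coins from $C$ to $D$. Give $C$ the amount $\psi(t)$ in change, rounded up to a multiple of $2^{-d}$, and give $D$ the remaining change.

Since $u_C=F(y_C-t)+8m+\psi(t)$, the gain of $C$ lies in $[0,2^{-d})$. By (4), the sum of the utilities of $C$ and $D$ rises by at least
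$$F(y_D+t)-F(y_D)-F(y_C)+F(y_C-t)\ \ge\ \frac{t(y_C-y_D-t)}{8Q}\ >\ 2^{-d}.$$
So $D$ gains strictly and nobody loses. This contradicts the Pareto optimality of $X$. □

### 5.3 Size of the instances

Each agent has at most $20L$ jobs, and there are at most $20Lk'$ machines. Moreover, $20L\le\kappa qs^3$ for an absolute constant $\kappa$.

Let $k\ge4$ and $n\ge64\kappa$. Choose the largest admissible $q$ for which $k'\le k$ and $64\kappa q\le n$. The value $q=1$ always qualifies, and all large even values are admissible. Hence $q=\Omega(\min\{k,n\})$. Let $s$ be the largest even integer with $\kappa qs^3\le n$, so that $s\ge4$.

Add agents, jobs and machines with zero weights until there are $k$ agents with $n$ jobs each and $kn$ machines. The proof of Proposition 10 is unaffected. Every PO allocation has envy greater than
$$\frac{m-1}9\ \ge\ \frac{qs}{36}\ =\ \Omega\big(q^{2/3}n^{1/3}\big).$$
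For $n<64\kappa$, the instance with one valuable machine suffices if $\gamma$ is small enough. This completes the proof of Theorem 2.

## 6 Conclusions and future works

In CAP with costs in $[0,1]$, Pareto optimality is always compatible with envy bounded independently of $n$ if and only if there are at most three agents. For two agents the best bound is 1, the same as for a single contested machine. With more agents, the worst-case envy per job tends to zero exactly when the number of agents is small compared with the number of jobs of each.

Three questions are not settled here. For fixed $k\ge4$, the growth of $e(k,n)$ lies between $n^{1/3}$ and $n^{1/2}$, and its exact order is unknown to us. For two and three agents, our results bound the amount of envy, which is weaker than EF$\ell$, and we do not determine which EF$\ell$ guarantees hold. Finally, the upper bounds are existence results, and it would be useful to know the complexity of finding the corresponding assignments.
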